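# How Far Can the Infinite Push Be Improved? Tight Bounds for Convex Surrogates at the Absolute Top in Subset Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infinite Push of Agarwal (2011) minimizes a convex upper bound on the fraction of positives ranked below the highest negative. We determine how much such an upper bound can guarantee in subset ranking, where a query has $r$ items and the set of positives follows an arbitrary distribution. Suppose the best ranking has risk at most $\epsilon\le 1/2$. We show that the worst-case risk of the unregularized Infinite Push, with ties broken at random, is of order $\min\{1,\sqrt{\epsilon\ln(1+\epsilon r^2)}\}$. For $r\ge 16/\epsilon^2$, the best guarantee given by a permutation-symmetric convex upper bound on item scores is of order $\sqrt{x/\ln(e/x)}$, where $x=\min\{1,\epsilon\ln r\}$. Scoring pairs of items removes both the square root and the dependence on $r$. We give a deterministic polynomial-time procedure that turns pairwise scores into one ranking whose loss is at most a pairwise Infinite Push loss, simultaneously for every set of positives. The resulting guarantee is $2\epsilon$, and no convex upper bound with a deterministic decoder, in any dimension, has a smaller one.

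**Keywords:** Subset ranking; Infinite Push; convex surrogates; consistency; tournaments.

## 1 Introduction

In many ranking applications, a list is useful only down to its first irrelevant entry. Building on the P-Norm Push of Rudin [15], Agarwal [1] proposed the Infinite Push for such applications. It replaces the fraction of positives below the top negative by a convex upper bound based on the hinge loss. Faster training methods have since been developed [13], and the approach has been carried over to problems with one list per query or user [2, 9]. Among the questions left open in [1] are the consistency of the algorithm and its extension beyond a single bipartite problem.

Consistency in the query-based setting, known as subset ranking, has been studied for several other losses. Convex surrogates on item scores are inconsistent for pairwise disagreement, average precision and expected reciprocal rank [11, 8]. For the first two, consistency requires a number of outputs quadratic in the list length [14]. These results do not measure the cost of inconsistency, although quantitative bounds are available for certain inconsistent surrogates [17]. We know of no comparable analysis for the loss of [1].

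In this paper, we ask how well a convex upper bound can do when some ranking has risk at most $\epsilon$. The form of the question follows Ben-David et al. [7], who compared convex losses for linear classification and found the hinge loss essentially optimal. We call the worst-case minimum of the expected upper bound its *guarantee*. Our results concern population risks in subset ranking, with no restriction on the predictor. They do not address consistency in the two-distribution model of [1].

For lists of $r$ items and $0<\epsilon\le1/2$, our contributions are the following:

- We show that the guarantee of the Infinite Push has order $\min\{1,\sqrt{\epsilon\ln(1+\epsilon r^2)}\}$. So does the worst-case true risk of its minimizers under random tie-breaking. In particular, the algorithm can have constant risk when the optimum is at most $1/\ln r$.
- For $r\ge16/\epsilon^2$, we determine up to a constant the best guarantee of any permutation-symmetric convex upper bound on item scores. It improves on the Infinite Push only by the square root of a logarithm.
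- We give a pairwise version of the Infinite Push with guarantee exactly $2\epsilon$, which is optimal among convex upper bounds with deterministic decoders. It rests on a combinatorial fact: every tournament has an ordering in which, for every set of positives, the number of positives below the top negative is at most twice the number that lose to some negative.

Section 2 sets up notation. Section 3 analyzes the Infinite Push, Section 4 treats general upper bounds on scores, and Section 5 describes the pairwise algorithm. Section 6 lists open questions.

## 2 Preliminaries

Fix a query with items $[r]=\{1,\dots,r\}$, where $r\ge2$. A *label* is a nonempty proper subset $Y\subset[r]$. Its members are the positives, the other items are the negatives, and $m=|Y|$. A ranking $\sigma$ *loses* a positive if it places some negative above it. The loss of [1] is

$$R_\infty(\sigma;Y)=\frac1m\,\big|\{i\in Y:\ \sigma\text{ loses }i\}\big|.\tag{2.1}$$

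For any loss, writing a distribution $p$ in place of $Y$ denotes the expectation over $Y\sim p$. Let $R^*(p)=\min_\sigma R_\infty(\sigma;p)$.

Throughout, $0<\epsilon\le1/2$. We write $p_\epsilon$ for the distribution with mass $1-\epsilon$ on $\{1\}$ and mass $\epsilon$ on $\{2\}$. Note that $R^*(p_\epsilon)=\epsilon$.

A *convex upper bound* consists of a real-valued function $\psi(u;Y)$, convex in $u\in\mathbb R^d$, and a deterministic decoder $u\mapsto\sigma_u$, such that $R_\infty(\sigma_u;Y)\le\psi(u;Y)$ for all $u$ and $Y$. Its *guarantee* is

$$\Gamma_\psi(\epsilon)=\sup_{p:\,R^*(p)\le\epsilon}\ \inf_u\ \psi(u;p).\tag{2.2}$$

Thus when $R^*(p)\le\epsilon$, minimizing $\psi(\cdot\,;p)$ to within $\eta$ gives a ranking of risk at most $\Gamma_\psi(\epsilon)+\eta$.

The bound is *score-based* if $d=r$ and the decoder sorts the items by decreasing score. It is also *symmetric* if relabeling the items in both $u$ and $Y$ leaves $\psi$ unchanged. The Infinite Push loss

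$$R^{\rm H}_\infty(u;Y)=\max_{j\notin Y}\frac1m\sum_{i\in Y}(1-u_i+u_j)_+=\frac1m\sum_{i\in Y}\max_{j\notin Y}\,(1-u_i+u_j)_+\tag{2.3}$$

is a symmetric score-based convex upper bound under any tie-breaking rule. The two expressions agree because the highest-scoring negative attains every maximum [13].

We shall use the following consequence of the minimax theorem twice.

LEMMA 2.1. *Suppose $\Gamma_\psi(\epsilon)<v$. Then for each ranking $\sigma$ there is a single point $u$ such that $\psi(u;p)<v$ for all $p$ with $R_\infty(\sigma;p)\le\epsilon$.*

*Proof.* These distributions form a nonempty compact convex set. The function $\psi(u;p)$ is linear in $p$, and is convex and continuous in $u$. By Sion's theorem [16], $\inf_u\max_p\psi=\sup_p\inf_u\psi\le\Gamma_\psi(\epsilon)<v$. □

## 3 The Worst Case of the Infinite Push

In this section we determine the behavior of the Infinite Push for all $\epsilon$ and $r$. Define

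$$\Phi(\epsilon,r)=\min\Big\{1,\sqrt{\epsilon\ln(1+\epsilon r^2)}\Big\}.\tag{3.4}$$

THEOREM 3.1. (INFINITE PUSH) *Let $r\ge2$ and $0<\epsilon\le1/2$.*

*(i) If $R^*(p)\le\epsilon$, then $\inf_uR^{\rm H}_\infty(u;p)\le4\Phi(\epsilon,r)$.*

*(ii) There is a distribution $p$ with $R^*(p)\le\epsilon$ for which $R^{\rm H}_\infty(\cdot\,;p)$ attains its minimum, and every minimizer has expected risk at least $\Phi(\epsilon,r)/48$ when ties are broken uniformly at random. The same holds when a tie counts as half an error, as in the implementation of [1].*

Two cases are worth noting. At $\epsilon=1/\ln r$, with $r\ge8$, the risk can be at least $1/48$, although the optimum tends to zero as $r$ grows. At $\epsilon=1/r^2$, the risk can exceed the optimum by a factor of order $r$.

The idea is as follows; the proof is in Appendix A. Arrange the items in $L$ blocks of geometrically growing size. Most labels are prefixes of this arrangement, and they ask for a unit margin between consecutive blocks. One rare label makes only the last block positive. It costs the correct ranking at most $\epsilon$, but its hinge loss grows with the total range of the scores. The optimizer therefore finds it too expensive to separate items within a block, and it errs in all $L$ blocks.

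## 4 The Best Convex Upper Bound on Scores

One might hope to do much better with a different loss, for example one whose margin depends on $m$. The next result gives the order of the largest possible gain. Define

$$x=\min\{1,\epsilon\ln r\},\qquad V(\epsilon,r)=\sqrt{\frac{x}{\ln(e/x)}}.\tag{4.5}$$

THEOREM 4.1. (SCORE-BASED BOUNDS) *Let $0<\epsilon\le1/2$ and $r\ge16/\epsilon^2$.*

*(i) Every symmetric score-based convex upper bound $\psi$ has $\Gamma_\psi(\epsilon)\ge V(\epsilon,r)/25$.*

*(ii) There is such a bound, depending on $\epsilon$ and $r$, with $\Gamma_\psi(\epsilon)\le25\,V(\epsilon,r)$.*

In this range $\Phi(\epsilon,r)$ has order $\sqrt x$. Within this class, the guarantee of the Infinite Push can therefore be improved by a factor of order $\sqrt{\ln(e/x)}$ and no more. Part (i) does not assume that $\psi$ decomposes over items or pairs. Unlike Theorem 3.1(ii), it concerns the guarantee and not the true risk of minimizers.

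For the lower bound, convexity forces good score vectors to remain good when mixed. Mixing over which few positives fall to the bottom forces the scores to grow geometrically toward the top of the list. Mixing in a small amount of an arbitrary ranking forces each gap to be a fixed fraction of the total range. A long list cannot meet both requirements. The matching upper bound is built around scores that decay as a power of the position. Details are in Appendix B.

## 5 The Pairwise Infinite Push

Both lower bounds arise because gaps between scores add up along the list. We therefore replace the differences $u_i-u_j$ by the entries of an arbitrary antisymmetric matrix $W\in\mathbb R^{r\times r}$. Using the second form in Eq. (2.3), define

$$R^{\rm P}_\infty(W;Y)=\frac1m\sum_{i\in Y}\max_{j\notin Y}\,(1-W_{ij})_+ .\tag{5.6}$$

This loss is convex in $W$. The difficulty is that $W$ may express cyclic preferences, and we must turn it into a ranking without knowing $Y$.

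Let $w_{ij}$ be $W_{ij}$ clipped to $[-1,1]$. Then $w$ is antisymmetric and $1-w_{ij}\le(1-W_{ij})_+$. For a set of items $N$, call a nonempty proper subset $A\subset N$ *dominant in $N$* if

$$G_N(A):=\sum_{i\in A}\ \min_{j\in N\setminus A}w_{ij}>0.\tag{5.7}$$

LEMMA 5.1. *For every nonempty $N\subseteq[r]$, some item of $N$ belongs to every set that is dominant in $N$.*

*Proof.* Let $A_1,\dots,A_k$ be the dominant sets. If there are none, any item will do. Otherwise, suppose for a contradiction that $S_i=\{l:\ i\notin A_l\}$ is nonempty for every $i\in N$.

For $i\in A_l$, put $d_l(i)=\min_{j\in N\setminus A_l}w_{ij}$. If $i\in A_l\setminus A_{l'}$ and $i'\in A_{l'}\setminus A_l$, then

$$d_l(i)+d_{l'}(i')\le w_{ii'}+w_{i'i}=0.$$

So for each $l<l'$ we can choose a real number $b_{ll'}$ with

$$\max_{i\in A_l\setminus A_{l'}}d_l(i)\ \le\ b_{ll'}\ \le\ -\max_{i'\in A_{l'}\setminus A_l}d_{l'}(i'),$$

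where an empty maximum is $-\infty$. Extend $b$ to an antisymmetric $k\times k$ matrix. Then

$$d_l(i)\le b_{ll'}\qquad\text{whenever }l\notin S_i\text{ and }l'\in S_i.\tag{5.8}$$

A zero-sum game with an antisymmetric payoff matrix has value zero. Hence there is a probability vector $q$ with $\sum_lq_lb_{ll'}\le0$ for every $l'$.

Fix $i\in N$ and let $T_i=\sum_{l\notin S_i}q_ld_l(i)$. We claim that $T_i\le0$. If $q(S_i)=0$, then for any $l'\in S_i$, Eq. (5.8) gives $T_i\le\sum_lq_lb_{ll'}\le0$. If $q(S_i)>0$, then

$$q(S_i)\,T_i\ \le\ \sum_{l'\in S_i}q_{l'}\sum_{l\notin S_i}q_lb_{ll'}\ =\ \sum_{l'\in S_i}q_{l'}\sum_{l=1}^kq_lb_{ll'}\ \le\ 0 .$$

The equality holds because the terms with both indices in $S_i$ cancel by antisymmetry. This proves the claim.

Summing over $i$ gives $\sum_lq_lG_N(A_l)=\sum_iT_i\le0$. This is impossible, since every $A_l$ is dominant. □

The lemma leads to the decoder in Figure 1.

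> **Algorithm** Decoder for the Pairwise Infinite Push
>
> **Input:** Antisymmetric matrix $W\in\mathbb R^{r\times r}$
>
> **Initialize:** $w\leftarrow W$ clipped to $[-1,1]$; $\ N\leftarrow[r]$
>
> **For** $t=1$ to $r$ **do:**
> - [Selection step] Find the smallest $j\in N$ that lies in every set dominant in $N$
> - [Removal step] Place $j$ in position $t$ and set $N\leftarrow N\setminus\{j\}$
>
> **Output:** The resulting ranking $\sigma_W$

Figure 1: Turning pairwise scores into a ranking.

The selection step does not require listing the dominant sets. Put $c_{ij}=-w_{ij}$ for $i\ne j$, and $c_{ii}=1$. For nonempty $Z\subseteq N$, define

$$F(Z)=\sum_{i\in N}\max_{j\in Z}c_{ij}-|Z|.\tag{5.9}$$

Each $i\in Z$ contributes exactly $1$ to the sum. Hence $F(N)=0$, and $F(Z)=-G_N(N\setminus Z)$ for $Z\ne N$. An item $j$ therefore qualifies exactly when $F(Z)\ge0$ for all $Z\ni j$.

On the sets containing $j$, each maximum in Eq. (5.9) is submodular, and so is $F$. A rational-valued submodular function given by an evaluation oracle can be minimized in polynomial time [12]. The decoder needs at most $r^2$ such minimizations, so it runs in polynomial time for rational $W$.

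THEOREM 5.1. (PAIRWISE INFINITE PUSH) *Let $r\ge2$ and $0<\epsilon\le1/2$.*

*(i) For every antisymmetric $W$ and every label $Y$, $\ R_\infty(\sigma_W;Y)\le R^{\rm P}_\infty(W;Y)$.*

*(ii) For every $p$, $\ \inf_WR^{\rm P}_\infty(W;p)\le2R^*(p)$.*

*(iii) Every convex upper bound $\psi$ with a deterministic decoder, in any dimension, has $\Gamma_\psi(\epsilon)\ge2\epsilon$.*

*Proof.* (i) Let $j_0$ be the first negative selected, and let $N$ be the set of items remaining just before its removal. The lost positives form the set $A=Y\cap N$, and $N\setminus A$ is the set of all negatives. We may assume $A\neq\emptyset$. Since $j_0\notin A$, the set $A$ is not dominant in $N$. Therefore

$$|A|\ \le\ |A|-G_N(A)\ =\ \sum_{i\in A}\max_{j\notin Y}(1-w_{ij})\ \le\ m\,R^{\rm P}_\infty(W;Y).$$

(ii) Let $\sigma$ be an optimal ranking. Set $W_{ij}=1$ and $W_{ji}=-1$ whenever $\sigma$ places $i$ above $j$. In the sum in Eq. (5.6), each lost positive contributes $2$ and every other positive contributes $0$.

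(iii) Write $\psi_i(u)=\psi(u;\{i\})\ge0$ for $i=1,2$. Every ranking has loss $1$ on at least one of these two labels, so $\max\{\psi_1,\psi_2\}\ge1$ everywhere.

Suppose $\Gamma_\psi(\epsilon)<2\epsilon$. Lemma 2.1, applied to a ranking that starts with item 1, gives a point $u$ with

$$\psi_1(u)<2\epsilon\le1,\qquad(1-\epsilon)\psi_1(u)+\epsilon\psi_2(u)<2\epsilon.$$

Hence $\psi_1(u)<\psi_2(u)$ and $\psi_1(u)+\psi_2(u)<2$. In the same way there is a point $u'$ with $\psi_2(u')<\psi_1(u')$ and $\psi_1(u')+\psi_2(u')<2$.

By continuity, $\psi_1=\psi_2$ at some point of the segment from $u$ to $u'$, and there both are at least $1$. But by convexity $\psi_1+\psi_2<2$ on the whole segment, a contradiction. □

Parts (i) and (ii) can be averaged over queries. For any predictor of pairwise scores, the risk of the decoded rankings is then at most twice the Bayes risk plus the excess surrogate risk of the predictor. Since part (i) holds for each label separately, it also applies to objectives other than the mean. For example, given a list of labels, minimizing the largest value of $R^{\rm P}_\infty$ is a linear program, and decoding its solution minimizes the largest value of $R_\infty$ to within a factor of two.

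Two earlier lines of work are close to this result. The first concerns the area under the ROC curve. Balcan et al. [5] showed that sorting a tournament by number of wins loses a factor of at most two for that measure, and Ailon and Mohri [3] removed the factor using randomization. Theorem 5.1(i) is a counterpart of the deterministic result for the absolute top of the list.

The second is single-machine scheduling with precedence constraints. View each item as a unit-length job of weight zero, and each label as a zero-length job of weight $p(Y)/|Y|$ that must follow its negatives. Process the items from the bottom of the ranking upward. The completion time of $Y$ is then $r-|Y|$ plus the number of lost positives, so the risk is the schedule-dependent part of the weighted completion time. Correa and Schulz [10] and Ambühl and Mastrolilli [4] showed that minimizing this part is a vertex cover problem.

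A factor of two for an explicitly listed $p$ therefore follows from their work. Their rounding uses $p$ and controls a weighted sum. What Theorem 5.1(i) adds is one ranking, computed from $W$ alone, that meets the bound for all labels at once. The same correspondence shows that a polynomial-time factor $2-\eta$ for listed distributions, with fixed $\eta>0$, would beat the factor two for the general scheduling problem [18]. Bansal and Khot [6] proved this hard under a variant of the Unique Games Conjecture.

## 6 Conclusion and Open Questions

We have determined how far the convex upper bound behind the Infinite Push can be improved in subset ranking. On long lists, symmetric bounds on item scores can gain only the square root of a logarithm. Moving the same hinge loss to pairwise scores gives the guarantee $2\epsilon$, which is the best possible with a deterministic decoder.

Several questions remain. First, we do not know whether the symmetry assumption in Theorem 4.1(i) can be removed. Second, that theorem leaves open whether the minimizers of some score-based convex surrogate always have true risk $O(R^*(p))$. Third, it would be useful to obtain the guarantee $2\epsilon$ with far fewer than $\binom r2$ outputs, or with a decoder about as fast as sorting.

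## A Proof of Theorem 3.1

Write $\Lambda=\ln(1+\epsilon r^2)$ and $\Phi=\Phi(\epsilon,r)$.

*Proof of (i).* The zero vector has hinge loss $1$, so we may assume $\Phi=\sqrt{\epsilon\Lambda}$. Number the items according to an optimal ranking and set

$$u_k=-\frac{\ln(1+\Phi k)}{\Phi}.$$

Consider a label whose first negative is item $t+1$, and put $b=1+\Phi(t+1)$. For $k\le t$ we have $u_k-u_{t+1}\ge(t+1-k)/b$. So fewer than $b$ of the first $t$ items have positive hinge loss, and each such loss is at most $1-1/b$. Their total is at most $b-1\le2\Phi m$.

Each of the $m-t$ lost positives has hinge loss at most $1+\ln(1+\Phi r)/\Phi$. Since $\Lambda\le\epsilon r^2$, we have $\Phi r\le\epsilon r^2$, and hence $\ln(1+\Phi r)\le\Lambda$. Taking expectations gives

$$R^{\rm H}_\infty(u;p)\le2\Phi+\epsilon(1+\Lambda/\Phi)=3\Phi+\epsilon.$$

Finally, $\Lambda\ge\ln(1+4\epsilon)\ge\epsilon$, so $\epsilon\le\Phi$. □

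*Proof of (ii).* If $\epsilon\Lambda>1$, decrease $\epsilon$ until $\epsilon\Lambda=1$; this leaves $\Phi$ unchanged. So assume $\Phi=\sqrt{\epsilon\Lambda}$, and put

$$K=1/\Phi\ge1,\qquad L=\lfloor\Phi/(4\epsilon)\rfloor.$$

If $L\le1$, then every ranking has risk at least $\epsilon>\Phi/8$ under $p_\epsilon$. This also holds with half credit for ties, and the hinge minimum is attained because it is the value of a feasible, bounded linear program. From now on let $L\ge2$, so that $L\ge\Phi/(6\epsilon)$.

*The blocks.* Define sizes $n_l$ and partial sums $m_l=n_1+\dots+n_l$ by $n_1=2$ and $n_l=2\lceil m_{l-1}/(2K)\rceil$. Then $m_l/n_l\le K+1\le2K$ and $m_l\le(1+1/K)m_{l-1}+2$. Since $L/K\le\Lambda/4$,

$$m_L\le2K\big(e^{L/K}-1\big)\le2K\big(e^{\Lambda/4}-1\big).\tag{A.1}$$

To see that $m_L\le r$, put $z=\epsilon r^2$ and $y=r/(2K)=\sqrt{z\Lambda}/2$. If $z\le1$, then $\Lambda\ge z\ln2$, so $4y\ge z$. If $z\ge1$, then $\Lambda\ge\ln2$, so $6y^2\ge z$. In both cases $(1+y)^4\ge1+z=e^\Lambda$, and Eq. (A.1) gives $m_L\le2Ky=r$.

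Choose disjoint blocks $C_1,\dots,C_L$ of sizes $n_1,\dots,n_L$, and split each $C_l$ into equal halves $P_l$ and $Q_l$.

*The distribution.* Give the labels the following masses:

| Label | Range | Mass |
|---|---|---|
| $F_l=C_1\cup\dots\cup C_l$ | $1\le l<L$ | $\epsilon\,m_l/n_l$ |
| $C_L$ | | $\epsilon$ |
| $E_l=C_1\cup\dots\cup C_{l-1}\cup P_l$ | $1\le l\le L$ | $(\epsilon/4)\,\lvert E_l\rvert/\lvert P_l\rvert$ |

The total is at most $3\epsilon LK\le3/4$. Put the remaining mass on $C_1$. Every label except $C_L$ is a prefix of a ranking that begins $P_1,Q_1,\dots,P_L,Q_L$. Hence $R^*(p)\le\epsilon$.

*The minimizers.* For a score vector $u$, let $a_l$ and $M_l$ be its mean and maximum on $C_l$. Keeping only the positives in the last block of each label gives

$$R^{\rm H}_\infty(u;F_l)\ge\frac{n_l}{m_l}(1-a_l+M_{l+1}),\qquad R^{\rm H}_\infty(u;C_L)\ge1-a_L+M_1.$$

The mean of $u$ on $P_l$ exceeds its mean on $Q_l$ by at most $2(M_l-a_l)$. Therefore

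$$R^{\rm H}_\infty(u;E_l)\ge\frac{|P_l|}{|E_l|}\big(1-2(M_l-a_l)\big).$$

Adding these inequalities with the masses in the table, we obtain

$$R^{\rm H}_\infty(u;p)\ge\frac{5\epsilon L}4+\frac\epsilon2\sum_{l=1}^L(M_l-a_l).\tag{A.2}$$

Now take the vector equal to $-l$ on $C_l$ and to $-L-1$ outside the blocks. Its hinge loss is $0$ on each $F_l$, is $L$ on $C_L$, and is $|P_l|/|E_l|$ on $E_l$. Its expected loss is thus exactly $5\epsilon L/4$. By Eq. (A.2), this is the minimum, and every minimizer is constant on each block.

Under a minimizer, each item of $P_l$ is tied with a fixed item of $Q_l$. Under either convention for ties, the loss on $E_l$ is therefore at least $|P_l|/(2|E_l|)$. The risk is at least $\epsilon L/8\ge\Phi/48$. □

## B Proof of Theorem 4.1

Write $V=V(\epsilon,r)$. Since $1\le\ln(e/x)\le1/x$, we have $x\le V\le\sqrt x$.

*Proof of (i).* We first record a property of score-based upper bounds:

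$$\text{if }I\subseteq Y,\ j\notin Y\text{ and }\psi(u;Y)<|I|/|Y|,\text{ then }u_i>u_j\text{ for some }i\in I.\tag{B.1}$$

Otherwise an arbitrarily small increase of $u_j$ would lose all of $I$, contradicting the continuity of $\psi$.

Let $v=V/25$ and suppose $\Gamma_\psi(\epsilon)<v$. The distribution $p_\epsilon$ shows that $\epsilon<v$. Let $s$ be the vector given by Lemma 2.1 for the ranking $1,2,\dots,r$. Put $h=\lfloor r/2\rfloor$, and for $0\le k\le h$ define

$$M_k=\max_{i>k}s_i,\qquad g_k=M_k-M_h.$$

The sequence $g_k$ is nonnegative and nonincreasing.

*The scales.* Let $k_0=\lceil1/\epsilon\rceil\le2/\epsilon$ and $k_l=\lceil k_{l-1}/(1-v)\rceil$. Let $L$ be the last index with $k_L\le h$. Since $vk_l\ge1$,

$$vk_l\le k_l-k_{l-1}\le2vk_l.\tag{B.2}$$

In particular $k_l/k_{l-1}\le1/(1-2v)\le e^{4v}$. Using $k_{L+1}>r/2$ and $\epsilon\ge4/\sqrt r$, we get

$$4v(L+1)\ge\ln(\epsilon r/4)\ge\tfrac12\ln r.$$

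As $r\ge64$ and $v\le1/25$, it follows that $L\ge(\ln r)/(16v)\ge1$.

Fix $1\le l\le L$. Write $k=k_{l-1}$, $k'=k_l$ and $B=\{k+1,\dots,k'\}$. Choose $j>k'$ with $s_j=M_{k'}$.

*Geometric growth.* Choose $D\subseteq\{h+1,\dots,r\}\setminus\{j\}$ of size $\lfloor\epsilon k'\rfloor$, which lies between $\epsilon k'/2$ and $h/2$. The ranking $1,\dots,r$ has loss at most $\epsilon$ on $Y=[k']\cup D$, so $\psi(s;Y)<v$.

Average $s$ over all permutations of $I=B\cup D$. By symmetry and convexity, this does not increase $\psi(\cdot\,;Y)$. Since $|I|/|Y|\ge|B|/k'\ge v$, Eq. (B.1) shows that the mean of $s$ on $I$ exceeds $M_{k'}$. The entries of $s$ are at most $M_k$ on $B$ and at most $M_h$ on $D$. Hence

$$g_k>\Big(1+\frac{|D|}{|B|}\Big)g_{k'}\ge\Big(1+\frac\epsilon{4v}\Big)g_{k'}.\tag{B.3}$$

In particular $g_0>0$.

*A lower bound on each gap.* Now take $Y=[k']$. Let $s'$ be a rearrangement of $s$ with $s'_j=M_0$ and $s'_i\le M_h$ for all $i\in B$. It exists because $M_0>M_h$ and $|B|\le r-h$. By symmetry, $\psi(s';Y)=\psi(s;Y')$ for some label $Y'$.

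The ranking $1,\dots,r$ has risk at most $\epsilon$ when $Y$ has mass $1-\epsilon$ and $Y'$ has mass $\epsilon$. So by convexity and the choice of $s$,

$$\psi\big((1-\epsilon)s+\epsilon s';Y\big)\le(1-\epsilon)\psi(s;Y)+\epsilon\psi(s;Y')<v.$$

Applying Eq. (B.1) with $I=B$ gives $(1-\epsilon)M_k+\epsilon M_h>(1-\epsilon)M_{k'}+\epsilon M_0$. Therefore

$$g_k\ge g_{k'}+\epsilon g_0.\tag{B.4}$$

*Combining the two.* The average of Eqs. (B.3) and (B.4) can be written as

$$g_k+4vg_0\ge\Big(1+\frac\epsilon{8v}\Big)(g_{k'}+4vg_0).$$

Iterating over $l=1,\dots,L$ and dividing by $g_0$ gives $1+4v\ge4v\,(1+\epsilon/(8v))^L$. Since $\epsilon<v$, we have $\ln(1+\epsilon/(8v))\ge\epsilon/(9v)$. Together with the bound on $L$, this yields

$$x\le\epsilon\ln r\le144\,v^2\ln\Big(1+\frac1{4v}\Big)\le144\,v^2\ln(1/v).$$

On the other hand, $v\ge x/25$ gives $\ln(1/v)\le(\ln25)\ln(e/x)$. The right-hand side is therefore at most $(144\ln25/625)\,x<x$, a contradiction. □

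*Proof of (ii).* If $x=1$, take $\psi\equiv1$. Otherwise $x=\epsilon\ln r$. Put $v=V/2$ and $a=\ln(1/v)/\ln r$. Since $1/2\ge v\ge\epsilon/2\ge1/r$, we have $0<a\le1$.

For a label of size $m$, let $\theta=(m+1)^{-a}\ge v$ and $\kappa=a\theta/(m+1)$. Define

$$\alpha(u;Y)=\Big(\max_{j\notin Y}u_j-\theta\Big)_+,\qquad\beta(u;Y)=\frac1{2m\theta}\max_{I\subseteq Y}\Big(\frac{\kappa|I|^2}2-\sum_{i\in I}(u_i-\theta)\Big),$$

and

$$\psi(u;Y)=v+\frac{4\alpha(u;Y)+2\beta(u;Y)}{av}.\tag{B.5}$$

The functions $\alpha$ and $\beta$ are convex, symmetric and nonnegative, the last because $I$ may be empty.

*The function $\psi$ is an upper bound.* Let $I$ be the set of positives lost when sorting by $u$, and let $\rho=|I|/m$. Each $i\in I$ has $u_i-\theta\le\alpha$. Since $\kappa m\ge a\theta/2$, the definition of $\beta$ gives $2\theta\beta\ge a\theta\rho^2/4-\rho\alpha$. Solving this quadratic inequality and using the arithmetic–geometric mean inequality,

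$$\rho\le\frac{4\alpha}{a\theta}+\sqrt{\frac{8\beta}a}\le\frac{4\alpha}{av}+v+\frac{2\beta}{av}=\psi(u;Y).$$

*Its guarantee.* Let $R^*(p)\le\epsilon$. Number the items according to an optimal ranking and take $u_k=k^{-a}$. Suppose this ranking loses $n$ positives of $Y$, so that the first negative is item $m-n+1$. Convexity of $k\mapsto k^{-a}$ on $[1,m+1]$ gives $\alpha\le(n/m)(1-\theta)\le n/m$.

The tangent line at $m+1$ gives $u_k-\theta\ge\kappa(m+1-k)$. Let $I\subseteq Y$ contain $b$ items beyond position $m$. These items are lost, so $b\le n$, and each has $u_i-\theta\ge-\theta$. The other items of $I$ occupy distinct positions in $[m]$. Using $\kappa m\le\theta$,

$$\sum_{i\in I}(u_i-\theta)\ge\frac{\kappa(|I|-b)^2}2-b\theta\ge\frac{\kappa|I|^2}2-2n\theta.$$

Thus $\beta\le n/m$ as well. Taking expectations in Eq. (B.5),

$$\psi(u;p)\le v+\frac{6\epsilon}{av}=v+\frac{6x}{v\ln(1/v)}.$$

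Finally, $v\le\sqrt x/2$ gives $\ln(1/v)\ge\frac12\ln(e/x)$. The right-hand side is therefore at most $V/2+24V\le25V$. □
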